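\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exa}{Example}
\renewcommand{\qedsymbol}{$\triangle$}
\def\R{\mathbb{R}}
\def\P{\mathbb{P}}
\def\A{\mathcal{A}}
\def\D{\mathcal{D}}
\def\E{\mathcal{E}}
\def\K{\mathcal{K}}
\def\V{\mathcal{V}}
\def\sM{\mathsf{M}}
\def\st{\mathsf{t}}
\def\la{\langle}
\def\ra{\rangle}
\def\lm{\lambda}
\def\oy{\bar y}
\def\oz{\bar z}
\def\zr{z^{\rm ref}}
\newcommand{\step}[2]{\smallskip\noindent{\bf Step~#1:} {\em #2.}}

\title{Normal Optimality Conditions for Controlled Quasi-Variational Sweeping Processes in Discrete and Continuous Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the optimal choice of the surface that supports a growing sandpile. The state solves an evolutionary quasi-variational inequality with a gradient constraint, and the control enters both the initial condition and the state-dependent moving set. Antil, Arndt, Mordukhovich, Nguyen, and Rautenberg gave Fritz John conditions for a smoothed, fully discrete version under a linear independence assumption and left the time-continuous problems open. For two-point differences on a sufficiently fine mesh, we prove normal M-stationarity conditions for both the fully discrete problem and the time-continuous, space-discrete problem, with no constraint qualification and no smoothing. We also obtain a normal optimality system for Lipschitz minimizers of the smoothed space-time continuous problem in one space dimension. Examples show that the mesh condition is sharp and that the last result does not extend as it stands to two dimensions.
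\end{abstract}

\section{Introduction}

Sand is poured at a known rate onto a rigid surface, and a designer may reshape that surface, within given limits, to keep a chosen region clear. This is an {\em optimal control problem} for an {\em evolutionary quasi-variational inequality} (QVI), that is, for a sweeping process whose moving set depends on both the state and the control. It was posed by Antil, Arndt, Mordukhovich, Nguyen, and Rautenberg \cite{aamnr} at three levels: problem $(\P)$ is continuous in space and time, $(\P_N)$ is discrete in space, and $(\P^M_N)$ is discrete in both.

The main result of that paper, \cite[Theorem~6]{aamnr}, gives necessary optimality conditions for $(\P^M_N)$. It requires a $C^2$ smoothing of the slope bound, allows the cost multiplier to vanish, and assumes that the gradients of the constraint functions are linearly independent. These are $4N$ vectors in $\R^{2N}$, so the assumption has to be read as one on the active constraints. Even then it fails on the faces of a pyramid, which is the basic pile shape in this model. Optimality conditions for $(\P_N)$ and $(\P)$ are left open in \cite[Section~8]{aamnr}.

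We replace linear independence by a condition on the discretization alone: the partial derivatives are two-point differences, and the mesh is fine enough for the regularization layer; see \eqref{mesh}. Every local minimizer of $(\P^M_N)$ then satisfies {\em normal M-stationarity conditions}, for the nonsmooth slope bound as well as for its smoothings, with multiplier bounds independent of the time step (Theorem~\ref{T:disc}). Our main result, Theorem~\ref{T:semi}, is that the whole system, including its sign conditions, holds for the {\em time-continuous} problem $(\P_N)$ on grids of any dimension. Theorem~\ref{T:pde} gives a normal optimality system for the smoothed {\em space-time continuous} problem $(\P)$ on an interval. All three rest on estimates showing that the state is Lipschitz continuous under time-dependent perturbations of the slope bound, with no control on their time derivatives.

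Section~\ref{S:form} states the problems and the assumptions, and Section~\ref{S:stab} proves the stability estimate on a grid. The optimality conditions for $(\P^M_N)$, $(\P_N)$, and $(\P)$ are derived in Sections~\ref{S:disc}, \ref{S:semi}, and~\ref{S:pde}, each of which begins with the related literature. Section~\ref{S:ex} contains the counterexamples, and Section~\ref{S:end} lists what remains open.

\section{Problem Formulation and Standing Assumptions}\label{S:form}

Let $\Omega\subset\R^d$ be a bounded domain, $z\in H^1_0(\Omega)$ the support (denoted by $y_0$ in \cite{aamnr}), $f\in L^2(\Omega)$ the pouring rate, and $\alpha>0$ the tangent of the angle of repose. The model is due to Prigozhin \cite{pr}. As in \cite[Theorem~6]{aamnr}, slopes are measured in the maximum norm.

\medskip\noindent{\bf Problem} $({\rm QVI}(z))$. Find $y\in L^2(0,T;H^1_0(\Omega))\cap H^1(0,T;H^{-1}(\Omega))$ with $y(0)=z$ such that, for a.e.\ $t$,
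\[
|\nabla y|_\infty\le\sM(y,z),\qquad\la y_t-f,v-y\ra\ge0\ \mbox{ for all }v\in H^1_0(\Omega)\mbox{ with }|\nabla v|_\infty\le\sM(y,z).
\]
Here $\sM$ is the regularized bound of \cite[Section~2]{aamnr}, extended to $y<z$,
\begin{equation}\label{M}
\sM(y,z)=\alpha+(|\nabla z|_\infty-\alpha)^+\min\big\{1,\big(1-(y-z)/\epsilon\big)^+\big\},\qquad\epsilon>0,
\end{equation}
or a smoothing of it.

\medskip\noindent{\bf Problem} $(\P)$. Let $a$ be the indicator function of $\Omega_0\subset\Omega$, let $\sigma>0$, and let $\A\subset H^1_0(\Omega)$ be convex. Minimize
\[
J(y,z)=\int_0^T\la a,y(t)-z\ra\,dt+\frac\sigma2\|z-\zr\|_2^2
\]
over $z\in\A$ and solutions $y$ of ${\rm QVI}(z)$.

\medskip
We write the space-discrete constraints on a directed graph. Let $\V=\{1,\ldots,N\}$, let the extra node $0$ stand for the boundary, and put $v_0:=0$ for $v\in\R^N$. Let $E$ be a finite family of arcs $e=(i,j)$ joining distinct nodes of $\V\cup\{0\}$. Given bounds $m=(m_e)_{e\in E}$, set
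\[
(Bv)_e:=v_i-v_j,\qquad\K(y,z):=\{v\in\R^N\mid Bv\le m(y,z)\},\qquad g(y,z):=By-m(y,z).
\]
With $\Gamma:=\{(G,\lm)\in\R^2\mid G\le0\le\lm,\ G\lm=0\}$, the normal cone to $\K(y,z)$ at $y$ consists of the vectors $B^\top\lm$ with $(g(y,z),\lm)\in\Gamma^E$. The sweeping process $f-\dot y\in N_{\K(y,z)}(y)$ thus reads
\begin{equation}\label{semi}
\dot y+B^\top\lm=f,\qquad(g(y,z),\lm)\in\Gamma^E\ \mbox{ a.e.},\qquad y(0)=z.
\end{equation}
For $\tau=T/M$, $t_n=n\tau$, and $f^n=\int_{t_{n-1}}^{t_n}f\,dt$, its implicit Euler scheme is
\begin{equation}\label{disc}
y^n-y^{n-1}+B^\top\lm^n=f^n,\qquad(g(y^n,z),\lm^n)\in\Gamma^E\quad(n=1,\ldots,M),\qquad y^0=z.
\end{equation}
We call $\lm$ a {\em flux}. It need not be unique.

\medskip\noindent{\bf Problems} $(\P_N)$ {\bf and} $(\P^M_N)$. Given $a,\zr\in\R^N$ and $\A\subset\R^N$, problem $(\P_N)$ is to minimize $J(y,z)$ subject to $z\in\A$ and \eqref{semi}. Problem $(\P^M_N)$ is to minimize $J^M(y,z):=\sum_{n=1}^M\tau\la a,y^n-z\ra+\frac\sigma2|z-\zr|_2^2$ subject to $z\in\A$ and \eqref{disc}.

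\medskip
In Sections~\ref{S:stab}--\ref{S:semi} we assume the following.
\begin{itemize}
\item[(H1)] $f\in L^2(0,T;\R^N)$, and $\A$ is nonempty, compact, and convex. The mapping $m$ is Lipschitz on $\R^N\times U$ for a neighborhood $U$ of $\A$, with $m_e\ge\underline m>0$, and $g(z,z)\le0$ for $z\in\A$.
\item[(H2)] There are $0<c_0\le c_1$ such that, for all $e=(i,j)$, $z\in\A$, and $y,\hat y\in\R^N$,
\[
g_e(y,z)-g_e(\hat y,z)=c\,(y_i-\hat y_i)-c'(y_j-\hat y_j)\quad\mbox{for some }c,c'\in[c_0,c_1].
\]
\end{itemize}
In \cite{aamnr} the set $\A$ is a box and the constraints are $|(\mathbf D_kv)_i|\le\sM_i(y,z)$, where $\sM_i$ is \eqref{M} at node $i$ with $\nabla$ replaced by $\mathbf D$. If the $\mathbf D_k$ are one-sided differences with mesh size $h$, each constraint gives two opposite arcs at $i$ with $m_e=h\sM_i$. The requirements of (H1) on $m$ hold. Since $m_e$ depends on $y$ only through $y_i$, condition (H2) holds with $c_0=1-\theta$ and $c_1=1+\theta$ provided that
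\begin{equation}\label{mesh}
\theta:=\frac h\epsilon\max_{z\in\A}\max_{i}\big(|(\mathbf Dz)_i|_\infty-\alpha\big)^+<1.
\end{equation}
The same applies to any smoothing that satisfies (H1) and for which $h\sM_i$ depends on $y$ only through $y_i$, with Lipschitz constant below one. If \eqref{M} is instead evaluated at the tail of each arc (upwinding), then (H2) holds on every mesh with $c_0=1$ and $c_1=1+\theta$.

\section{Stability of the Quasi-Variational Sweeping Process}\label{S:stab}

The usual existence theory for state-dependent sweeping processes asks that the moving set be a contraction of the state in the Hausdorff distance \cite{kmm}. We use (H2) and a convex Lyapunov function instead. Proving Lipschitz continuity of a constrained flow in this way goes back to Dupuis and Ishii \cite{di}, who treated a fixed polyhedron. Our function is dual to the geometrically weighted sum of sorted components that Hendrickx and Tsitsiklis \cite{ht} used for consensus systems. Define
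\[
\omega_{N+1}:=0,\qquad c_0\omega_l:=1+c_1\omega_{l+1}\quad(l=N,\ldots,1),\qquad C_N:=\omega_1+\cdots+\omega_N,
\]
and let $\delta_M:=\max_n\int_{t_{n-1}}^{t_n}|f|_1\,dt$, which tends to zero as $M\to\infty$.

\begin{thm}[\bf stability under perturbations of the constraints]\label{T:stab}
Let $z\in\A$.

{\rm(i)} Let $y$ be absolutely continuous with $\dot y+B^\top\lm=f$ and $(g(y,z)-k,\lm)\in\Gamma^E$ a.e., where $k\in L^\infty(0,T;\R^E)$. Let $(\hat y,\hat\lm)$ satisfy the same relations with data $(\hat f,\hat k)$. Then
\begin{equation}\label{stab}
|(y-\hat y)^+(t)|_1\le|(y-\hat y)^+(0)|_1+\int_0^t|(f-\hat f)^+|_1\,ds+C_N\|k-\hat k\|_\infty.
\end{equation}
The same holds for the Euler scheme at step $n$, with $\sum_{l\le n}|(f^l-\hat f^l)^+|_1$ in place of the integral.

{\rm(ii)} Systems \eqref{semi} and \eqref{disc} have unique states, which are Lipschitz in $z$ for the uniform norm, and \eqref{semi} has a flux in $L^2$. Moreover, $|\dot y|_1\le|f|_1$ a.e.\ and $\max_n|y^n-y(t_n)|_1\le2c_1C_N\delta_M$.
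\end{thm}

\begin{proof}
\step1{The Lyapunov function} Fix $\delta>\|k-\hat k\|_\infty$ and put
\[
\Psi(w):=\max_{S\subset\V}\Big\{\sum_{i\in S}w_i-\delta\sum_{l\le|S|}\omega_l\Big\},\qquad\mbox{so that}\quad|w^+|_1-\delta C_N\le\Psi(w)\le|w^+|_1.
\]
Let $S$ be a maximizer for $w=y-\hat y$ at a given time. We claim that
\begin{equation}\label{cut}
\sum_{i\in S}\big(B^\top(\lm-\hat\lm)\big)_i=\sum_{e\ {\rm leaves}\ S}(\lm_e-\hat\lm_e)-\sum_{e\ {\rm enters}\ S}(\lm_e-\hat\lm_e)\ge0.
\end{equation}
We may suppose that $l:=|S|\ge1$. Removing or adding one node shows that $w_i\ge\delta\omega_l$ for $i\in S$ and $w_j\le\delta\omega_{l+1}$ for $j\notin S$. The latter also holds for $j=0$. If $e$ leaves $S$, then (H2) gives
\[
g_e(y,z)-g_e(\hat y,z)\ge\delta(c_0\omega_l-c_1\omega_{l+1})=\delta.
\]
Hence $g_e(\hat y,z)-\hat k_e\le k_e-\hat k_e-\delta<0$, and so $\hat\lm_e=0$. If $e$ enters $S$, the same difference is at most $-\delta$, and so $\lm_e=0$. This proves \eqref{cut}.

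\step2{Proof of {\rm(i)}} For a.e.\ $t$, the derivative of $\Psi(w(t))$ equals $\sum_{i\in S}\dot w_i$ for any maximizer $S$. By \eqref{cut} it is at most $|(f-\hat f)^+|_1$. In discrete time, a maximizer for $w^n$ gives $\Psi(w^n)\le\Psi(w^{n-1})+|(f^n-\hat f^n)^+|_1$. Integrate or sum, and let $\delta\downarrow\|k-\hat k\|_\infty$.

Uniqueness follows. So does Lipschitz dependence, since the state for a control $\hat z$ solves the system for $z$ with $\hat k=g(\hat y,z)-g(\hat y,\hat z)$. Comparison with constant solutions gives $|\dot y|_1\le|f|_1$ and $|y^n-y^{n-1}|_1\le|f^n|_1$.

\step3{Existence} Let $b=y^{n-1}+f^n$. The projection of $b$ onto $\K(w,z)$ is continuous in $w$ because $m$ is continuous and positive. Its Euclidean norm is at most $|b|_2$ because $0\in\K(w,z)$. Brouwer's theorem provides $y^n$. The states are bounded independently of $M$, and
\[
\underline m|\lm^n|_1\le\la\lm^n,By^n\ra=\la b-y^n,y^n\ra\le C|f^n|_1.
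\]
Along a subsequence, the piecewise linear states therefore converge uniformly and weakly in $H^1$, and the step functions $\lm^n/\tau$ converge weakly in $L^2$. The limits satisfy \eqref{semi}.

\step4{Sampling} Given a solution of \eqref{semi} with an integrable flux, define
\begin{equation}\label{sample}
\tilde y^n:=y(t_n),\qquad\tilde\lm^n:=\int_{t_{n-1}}^{t_n}\lm\,dt,\qquad\tilde G^n_e:=\begin{cases}0&\mbox{if }\tilde\lm^n_e>0,\\g_e(\tilde y^n,z)&\mbox{otherwise.}\end{cases}
\end{equation}
These satisfy the equation in \eqref{disc}, and $(\tilde G^n,\tilde\lm^n)\in\Gamma^E$. If $\tilde\lm^n_e>0$, then $e$ is active somewhere in $[t_{n-1},t_n]$. Hence $|g(\tilde y^n,z)-\tilde G^n|_\infty\le c_1\delta_M$, and (i) gives the error estimate.
\end{proof}

Denote the reduced costs by $j(z)$ and $j^M(z)$. They are continuous, so both problems have solutions, and $j^M\to j$ uniformly on $\A$. A feasible pair $(\oy,\oz)$ is a {\em local minimizer} for the uniform norm exactly when $\oz$ is a local minimizer of the reduced cost.

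\section{Necessary Optimality Conditions for Discrete-Time Problems}\label{S:disc}

It is well known that stability under perturbations makes a penalty exact \cite[Section~6.4]{cl} and leads to M-stationarity; see \cite{yy} for variational inequalities and \cite{mo} for static QVIs. We follow that route and keep track of the constants.

We write $\partial$ and $N$ for the limiting subdifferential and normal cone, and $\bar\partial$ for Clarke's generalized gradient. We use three standard facts about locally Lipschitz functions \cite[Chapters~8--10]{rw}. First, a local minimizer of $\varphi_1+\varphi_2$ on a closed set $X$ satisfies $0\in\partial\varphi_1+\partial\varphi_2+N_X$, and $\partial$ obeys the sum rule as an inclusion. Second, $\partial\max_{d\in\D}\la d,H\ra\subset\bigcup_{d\in\D}\partial\la d,H\ra$ for a compact convex set $\D$. Third, $\partial(\nu\varphi)\subset\nu\bar\partial\varphi$ for $\nu\in\R$. Direct computation shows that $(-\nu,\pi)\in N_\Gamma(G,\lm)$ if and only if
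\begin{equation}\label{NG}
\lm\pi=0,\qquad\nu>0\Longrightarrow[G=0,\ \pi=0],\qquad\nu<0\Longrightarrow[G=0,\ \pi\le0].
\end{equation}

Put $a^\sharp:=|a^+|_\infty$, $a^\flat:=|a^-|_\infty$, and $K_N:=T(a^\sharp+a^\flat)C_N$. Let $\D^M$ be the set of all $(p^n,\nu^n)_{n=1}^M$ with
\begin{equation}\label{DM}
-a^\flat(T-t_{n-1})\le p^n_i\le a^\sharp(T-t_{n-1}),\qquad\sum_n|\nu^n|_1\le K_N.
\end{equation}
Fix a closed ball $\mathbb B\subset\R^N$. Let $X$ be the set of $x=(z,(y^n,G^n,\lm^n)_{n=1}^M)$ with $z\in\A\cap\mathbb B$ and $(G^n,\lm^n)\in\Gamma^E$, and use the norm
\[
\|x\|:=|z|_2+\max_n|y^n|_\infty+\max_n|G^n|_\infty+\sum_n|\lm^n|_1.
\]
With $y^0:=z$, define $R^n:=y^n-y^{n-1}+B^\top\lm^n-f^n$, $k^n:=g(y^n,z)-G^n$, and
\[
\E(x):=J^M(y,z)+\max_{(p,\nu)\in\D^M}\Big\{-\sum_n\la p^n,R^n\ra-\sum_n\la\nu^n,k^n\ra\Big\}.
\]

\begin{lem}[\bf exact penalty and approximate multipliers]\label{L:pen}
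We have $\E(x)\ge j^M(z)$ on $X$. Suppose that $x$ minimizes $\E+\eta\|\cdot-x\|$ on $X$ for some $\eta\ge0$, and that $z\in{\rm int}\,\mathbb B$. Then there are $p^n\in\R^N$, $\nu^n,\pi^n\in\R^E$, and $(\xi^n_e,\zeta^n_e)\in\bar\partial g_e(y^n,z)$ such that
\begin{gather}
p^n=(T-t_{n-1})a-\sum_{l\ge n}\sum_e\nu^l_e\xi^l_e,\label{a1}\\
{\rm dist}\Big(0,\ \sigma(z-\zr)+p^1-Ta-\sum_{n,e}\nu^n_e\zeta^n_e+N_\A(z)\Big)\le C\eta,\label{a2}\\
(-\nu^n_e,\pi^n_e)\in N_\Gamma(G^n_e,\lm^n_e),\qquad|\pi^n-Bp^n|_\infty\le C\eta,\label{a3}
\end{gather}
and \eqref{DM} holds up to an error $C\eta$. The constant $C$ does not depend on $M$.
\end{lem}

\begin{proof}
Let $\hat y$ solve \eqref{disc}. By Theorem~\ref{T:stab}(i),
\[
|(\hat y^n-y^n)^\pm|_1\le\sum_{l\le n}|(R^l)^\mp|_1+C_N\max_l|k^l|_\infty.
\]
Since $\la a,w\ra\le a^\sharp|w^+|_1+a^\flat|w^-|_1$, summation gives
\[
j^M(z)-J^M(y,z)\le\sum_l(T-t_{l-1})\big(a^\sharp|(R^l)^-|_1+a^\flat|(R^l)^+|_1\big)+K_N\max_l|k^l|_\infty.
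\]
The right-hand side is the maximum in the definition of $\E$.

For the second assertion, the calculus rules give $(\tilde p,\tilde\nu)\in\D^M$, subgradients $(\xi^n_e,\zeta^n_e)$, and a vector $(r_z,r^n_y,r^n_G,r^n_\lm)$ of dual norm at most $\eta$ such that, with $\tilde p^{M+1}:=0$,
\begin{gather*}
\tilde p^n=\tilde p^{n+1}+\tau a-\sum_e\tilde\nu^n_e\xi^n_e+r^n_y,\qquad(-\tilde\nu^n-r^n_G,\ B\tilde p^n-r^n_\lm)\in N_{\Gamma^E}(G^n,\lm^n),\\
0\in\sigma(z-\zr)+\tilde p^1-Ta-\sum_{n,e}\tilde\nu^n_e\zeta^n_e+r_z+N_\A(z).
\end{gather*}
The norm bound says that $|r_z|_2$, $\sum_n|r^n_y|_1$, $\sum_n|r^n_G|_1$, and $\max_n|r^n_\lm|_\infty$ are at most $\eta$. Set $\nu^n:=\tilde\nu^n+r^n_G$ and $\pi^n:=B\tilde p^n-r^n_\lm$, and define $p^n$ by \eqref{a1}. The subgradients are bounded, so $|p^n-\tilde p^n|_\infty\le C\eta$, and the claims follow.
\end{proof}

\begin{thm}[\bf normal conditions for the fully discrete problem]\label{T:disc}
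Let $(\oy,\oz)$ be a local minimizer of $(\P^M_N)$ and let $\bar\lm$ be any flux for it. Then there are $(p,\nu)$ satisfying \eqref{DM} and $(\xi^n_e,\zeta^n_e)\in\bar\partial g_e(\oy^n,\oz)$ with the following properties.

\noindent$\bullet$ {\sc adjoint equation}
\[
p^n=p^{n+1}+\tau a-\sum_e\nu^n_e\xi^n_e,\qquad p^{M+1}=0.
\]
$\bullet$ {\sc control condition}
\[
0\in\sigma(\oz-\zr)+p^1-Ta-\sum_{n,e}\nu^n_e\zeta^n_e+N_\A(\oz).
\]
$\bullet$ {\sc complementarity and sign conditions}
\[
\bar\lm^n_e(Bp^n)_e=0,\quad\nu^n_eg_e(\oy^n,\oz)=0,\quad\nu^n_e>0\Rightarrow(Bp^n)_e=0,\quad\nu^n_e<0\Rightarrow(Bp^n)_e\le0.
\]
\end{thm}

\begin{proof}
Choose $\mathbb B$ centered at $\oz$ so that $\oz$ minimizes $j^M$ on $\A\cap\mathbb B$. At $x=(\oz,\oy,g(\oy,\oz),\bar\lm)$ the residuals vanish, so $\E(x)=j^M(\oz)=\min_X\E$. Apply Lemma~\ref{L:pen} with $\eta=0$ and use \eqref{NG}.
\end{proof}

This system also differs in form from \cite[Theorem~6]{aamnr}. The normal cone to $\K(y,z)$ is generated by the rows of $B$ rather than by the gradients $\nabla_yg_e$. For that reason the sign conditions involve $Bp$, and no Hessians appear.

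\section{Necessary Optimality Conditions for the Semi-Discrete Problem}\label{S:semi}

The method of discrete approximations \cite{m95} has given continuous-time optimality conditions for polyhedral sweeping processes \cite{cmn} and, recently, for controlled translates of a prox-regular set \cite{cmnp}. Penalization gives a maximum principle when the Gram matrix of the active gradients is strictly diagonally dominant \cite{bbr}. In these works the moving set does not depend on the state. Moreover, diagonal dominance fails for the rows of $B$ as soon as three consecutive arcs are active. The implicit processes of \cite{dmn} have a coercive velocity term inside the normal cone, which excludes \eqref{semi}.

The sign conditions are the delicate part of the limit passage. Several jumps of the discrete adjoint may merge into one, and each of them obeys its sign condition at a different intermediate value. We keep these jumps apart with a clock that may stand still, in the spirit of the graph completions of Bressan and Rampazzo \cite{br}.

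\begin{thm}[\bf normal conditions in continuous time]\label{T:semi}
Let $(\oy,\oz)$ be a local minimizer of $(\P_N)$ and let $\bar\lm\in L^1(0,T;\R^E)$ be any flux for it. Then there are a nondecreasing Lipschitz surjection $\st\colon[0,\bar s]\to[0,T]$, nonnegative measures $\nu^\pm_e$ on $[0,\bar s]$, Borel functions with
\[
(\xi^\pm_e,\zeta^\pm_e)(s)\in\bar\partial g_e\big(\oy(\st(s)),\oz\big)\quad\nu^\pm_e\mbox{-a.e.},
\]
and a left-continuous $P\colon[0,\bar s]\to\R^N$ of bounded variation such that the following hold, where $p(t):=P(\min\st^{-1}(t))$.

\noindent$\bullet$ {\sc adjoint equation}
\begin{equation}\label{b1}
P(s)=(T-\st(s))a-\sum_e\int_{[s,\bar s]}\big(\xi^+_e\,d\nu^+_e-\xi^-_e\,d\nu^-_e\big).
\end{equation}
$\bullet$ {\sc control condition}
\begin{equation}\label{b2}
0\in\sigma(\oz-\zr)+P(0)-Ta-\sum_e\int_{[0,\bar s]}\big(\zeta^+_e\,d\nu^+_e-\zeta^-_e\,d\nu^-_e\big)+N_\A(\oz).
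\end{equation}
$\bullet$ {\sc complementarity and sign conditions}
\begin{gather}
\bar\lm_e(t)\,(Bp(t))_e=0\quad\mbox{for a.e. }t,\label{b3}\\
g_e(\oy\circ\st,\oz)=0\mbox{ on }{\rm supp}\,\nu^\pm_e,\qquad(BP)_e=0\mbox{ on }{\rm supp}\,\nu^+_e,\qquad(BP)_e\le0\mbox{ on }{\rm supp}\,\nu^-_e.\label{b4}
\end{gather}
$\bullet$ {\sc multiplier bounds}
\begin{equation}\label{b5}
-a^\flat(T-\st)\le P_i\le a^\sharp(T-\st),\qquad\sum_e(\nu^+_e+\nu^-_e)([0,\bar s])\le K_N.
\end{equation}
\end{thm}

\begin{proof}
\step1{Discrete multipliers} Choose $\mathbb B$ centered at $\oz$ so that $\oz$ minimizes $j$ on $\A\cap\mathbb B$. Let $\bar x^M\in X$ be obtained from $(\oz,\oy,\bar\lm)$ by \eqref{sample}. Its residuals satisfy $R^n=0$ and $|k^n|_\infty\le c_1\delta_M$, so $\E(\bar x^M)\to j(\oz)$. On the other hand, $\inf_X\E\ge\min_{\A\cap\mathbb B}j^M\to j(\oz)$. Thus $\E(\bar x^M)\le\inf_X\E+\eta_M^2$ with $0<\eta_M\to0$.

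Ekeland's principle gives $x^M=(z^M,y^n,G^n,\lm^n)\in X$ that minimizes $\E+\eta_M\|\cdot-x^M\|$ and satisfies $\|x^M-\bar x^M\|\le\eta_M$. For large $M$, Lemma~\ref{L:pen} applies at $x^M$. Note that
\begin{equation}\label{close}
z^M\to\oz,\qquad\max_n|y^n-\oy(t_n)|_\infty\to0,\qquad\max_n|G^n-g(\oy(t_n),\oz)|_\infty\to0.
\end{equation}

\step2{The clock and the limiting measures} Put $s_0:=0$, $s_n:=s_{n-1}+\tau+|\nu^n|_1$, and $\bar s:=T+K_N+1$. Then $s_M<\bar s$ for large $M$. Let $\st^M$ be the piecewise linear function with $\st^M(s_n)=t_n$ and $\st^M(\bar s)=T$. It is $1$-Lipschitz. Pass to a subsequence along which $\st^M\to\st$ uniformly and the measures
\[
\sum_n(\nu^n_e)^\pm\,\delta_{s_{n-1}}\qquad\mbox{and}\qquad\sum_n(\nu^n_e)^\pm(\xi^n_e,\zeta^n_e)\,\delta_{s_{n-1}}
\]
converge weak$^*$, where $\delta_s$ is the Dirac mass. The limits have the form $\nu^\pm_e$ and $(\xi^\pm_e,\zeta^\pm_e)\nu^\pm_e$ with bounded densities.

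Fix $d\in\R^{2N}$. The support function $g^\circ_e(\cdot\,;d)$ of $\bar\partial g_e$ is upper semicontinuous. If $H$ is a continuous majorant of $g^\circ_e(\oy\circ\st,\oz;d)$, then \eqref{close} gives $\la d,(\xi^n_e,\zeta^n_e)\ra\le H(s_{n-1})+o(1)$ uniformly in $n$. Hence $\la d,(\xi^\pm_e,\zeta^\pm_e)\ra\le H$ holds $\nu^\pm_e$-a.e. Letting $H$ decrease and $d$ range over a countable dense set, we see that the densities belong to $\bar\partial g_e$. Define $P$ by \eqref{b1}. It is left-continuous and of bounded variation.

\step3{Convergence of the adjoints} We claim that, for any indices $n=n(M)$,
\begin{equation}\label{key}
s_{n-1}\to s\quad\Longrightarrow\quad p^n\to P(s).
\end{equation}
Let $\beta^M:=\sum_{l,e}\nu^l_e\xi^l_e\,\delta_{s_{l-1}}$ and let $\beta$ be its limit, both regarded as measures on $\R$. By \eqref{a1},
\[
p^n=(T-\st^M(s_{n-1}))a-\beta^M([s_{n-1},\bar s]).
\]
Take $r<s$ that is not an atom of any $\nu^\pm_e$, so that $\beta^M([r,\bar s])\to\beta([r,\bar s])$. The atom of $\beta^M$ at $s_{l-1}$ has size at most $C(s_l-s_{l-1})$, and $s_l\le s_{n-1}$ whenever $s_{l-1}<s_{n-1}$. Therefore $|\beta^M|([r,s_{n-1}))\le C(s_{n-1}-r)$, and
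\[
\limsup_{M\to\infty}\big|\beta^M([s_{n-1},\bar s])-\beta([r,\bar s])\big|\le C(s-r).
\]
Letting $r\uparrow s$ proves \eqref{key}.

\step4{Passage to the limit} By \eqref{key} we have $p^1\to P(0)$. Thus \eqref{a2} and the closedness of the graph of $N_\A$ give \eqref{b2}.

If $s\in{\rm supp}\,\nu^\pm_e$, there are indices with $s_{n-1}\to s$ and $\pm\nu^n_e>0$. Then \eqref{a3}, \eqref{NG}, \eqref{close}, and \eqref{key} give \eqref{b4}.

For all but countably many $t$, the set $\st^{-1}(t)$ is a single point $s$, and $t\in(t_{n-1},t_n]$ then forces $s_{n-1}\to s$. So the step functions $p^M$, equal to $p^n$ on $(t_{n-1},t_n]$, converge to $p$ boundedly and a.e. Since $\lm^n_e\pi^n_e=0$ and $\|x^M-\bar x^M\|\le\eta_M$,
\[
\int_0^T\bar\lm_e|(Bp^M)_e|\,dt\le\sum_n\lm^n_e|(Bp^n)_e|+C\eta_M\le C\eta_M\big(\|\bar\lm\|_{L^1}+\eta_M+1\big).
\]
This yields \eqref{b3}.

Finally, $(T-\st^M(s))a-\beta^M([s,\bar s])$ equals $p^{n+1}+O(\tau)$ for $s\in(s_{n-1},s_n]$ with $n<M$, and it is $O(\tau)$ for $s>s_{M-1}$. It converges to $P(s)$ outside a countable set. Together with \eqref{DM}, the left-continuity of $P$, and $p^1\to P(0)$, this gives \eqref{b5}.
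\end{proof}

If $m$ is $C^1$, let $\nu_e$ be the image of $\nu^+_e-\nu^-_e$ under $\st$. It is carried by the times at which $e$ is active, and \eqref{b1}--\eqref{b2} become
\begin{gather*}
p(t)=(T-t)a-\sum_e\int_{[t,T]}\nabla_yg_e(\oy,\oz)\,d\nu_e,\\
0\in\sigma(\oz-\zr)+p(0)-Ta-\sum_e\int_{[0,T]}\nabla_zg_e(\oy,\oz)\,d\nu_e+N_\A(\oz).
\end{gather*}

\section{Necessary Optimality Conditions for the Space-Time Continuous Problem}\label{S:pde}

Existence results for the regularized sandpile QVI can be found in \cite{bp,rs}, and stationarity systems are known for elliptic QVIs of obstacle type \cite{ahr,ahrw}. We know of no such system for an evolutionary QVI with a gradient constraint. We now derive one for $\Omega=(0,\ell)$. Put $Q:=(0,T)\times\Omega$ and $\A_\infty:=\A\cap W^{1,\infty}(\Omega)$, and consider a smoothed bound.
\begin{itemize}
\item[(H3)] $\sM(y,z)=\mu(y-z,z')$, where $\mu\in C^1(\R^2)$ and $\inf\mu>0$. The function $\mu$ and its partial derivatives $\mu_1,\mu_2$ are bounded on each strip $\R\times[-r,r]$, and $|z'|\le\mu(0,z')$ for $z\in\A$.
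\end{itemize}
We work with controls whose slopes lie in one fixed interval $[-r,r]$. Let $L$ bound $|\mu_1|$ on the corresponding strip, and put $C_*:=Te^{L\ell}(e^{(L+1)\ell}+\ell)$. With $g_\pm(y,z):=\mp y_x-\mu(y-z,z')$, consider the perturbed system
\begin{equation}\label{pde}
y_t+(\lm_+-\lm_-)_x=f+R,\qquad y(0)=z+R_0,\qquad(g_\pm(y,z)-k_\pm,\lm_\pm)\in\Gamma\ \mbox{ a.e.}
\end{equation}
Here $y$ has the regularity required in ${\rm QVI}(z)$, the functions $\lm_\pm,R,R_0$ are square integrable, and $k_\pm\in L^\infty(Q)$.

\begin{lem}[\bf flux form and regular solutions]\label{L:ex}
For $z\in\A_\infty$, problem ${\rm QVI}(z)$ is equivalent to \eqref{pde} with $(R_0,R,k)=0$. It has a solution $y\in C(\bar Q)$ with $y_t\in L^\infty(0,T;L^2(\Omega))$.
\end{lem}

\begin{proof}
Let $y$ solve the QVI and write $f-y_t=q^0_x$ with $q^0\in L^2(Q)$. For a.e.\ $t$, the function $y_x$ minimizes $\int q^0\xi\,dx$ over $|\xi|\le\sM$ with $\int\xi\,dx=0$. By Lagrange duality, the minimum equals $-\min_{\gamma\in\R}\int\sM|q^0+\gamma|\,dx$. The least minimizer $\gamma(t)$ is measurable and bounded by $C\|q^0(t)\|_{L^1}$. For $q=q^0+\gamma$ we get $qy_x=-\sM|q|$, so $\lm_\pm=q^\pm$ satisfy \eqref{pde}. The converse is immediate.

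For existence, put $h=\ell/(N+1)$ and $x_i=ih$, and identify both endpoints with the node $0$. Give the cell $I_i=(x_i,x_{i+1})$ two opposite arcs with
\[
m_e(Y)=\int_{I_i}\mu(Y_i-z(x_i),z')\,dx,
\]
and let $f_i$ be the mean of $f$ on $I_i$. For $hL<1$, Theorem~\ref{T:stab} applies with $c_0=1-hL$ and $c_1=1+hL$ and gives a solution $Y$ with $Y_i(0)=z(x_i)$.

For a.e.\ $t$ we have $\frac d{dt}g_e(Y)=0$ on the active arcs, so $c\dot Y_i=c'\dot Y_j$ there by (H2). On a connected component of the graph of active arcs, the velocities thus have one sign and ratios at most $(c_1/c_0)^N$, which stays bounded as $h\to0$. They vanish if the component contains $0$. Otherwise their sum equals that of the $f_i$. It follows that $\sum_ih\dot Y_i^2\le C\|f\|_2^2$. The slopes are bounded as well. Hence a subsequence of the interpolants converges uniformly to some $y$, and their time derivatives converge weak$^*$ in $L^\infty(0,T;L^2)$.

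We have $m_e(Y)=\int_{I_i}\sM(y,z)\,dx+o(h)$ uniformly, so $|y_x|\le\sM(y,z)$. Let $t_0$ be a Lebesgue point of $y_t$, let $v$ be admissible in the QVI at $t_0$, and let $0<\kappa<1$. For small $h$ and $t$ near $t_0$, the nodal values of $\kappa v$ are admissible in the discrete inequality. Average it over $(t_0,t_0+\delta)$ and let $h\to0$, $\delta\to0$, and $\kappa\to1$ in turn. This gives the QVI at $t_0$.
\end{proof}

The next lemma takes the place of the Lyapunov argument of Section~\ref{S:stab}. Its constants do not depend on the diffusion coefficient.

\begin{lem}[\bf total flux through a point]\label{L:flux}
Let $c\in C^\infty(\bar Q)$ be positive, and let $b,a$ be measurable on $Q$ with $|b|\le L$ and $0\le a\le1$. Let $p$ solve
\[
p_t=F_x+bF+a,\qquad F=cp_x,\qquad p(0)=0,\qquad p|_{\partial\Omega}=0.
\]
Then $0\le p\le t$, $\int_0^T|F(t,x)|\,dt\le C_*$ for all $x$, and $\int_Qcp_x^2\le T\ell(LC_*+T)$.
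\end{lem}

\begin{proof}
Linear parabolic theory \cite[Chapter~III]{lsu} gives $p_t,F_x\in L^2(Q)$ and $0\le p\le t$. Extend $p$ oddly and $F$ evenly to $2\ell$-periodic functions of $x$. Then $|p_t-F_x|\le L|F|+1$ on $(0,T)\times\R$.

\step1{A rearrangement inequality} Take an interval $I=(x_1,x_2)$ and an increasing $\omega\in C^1([0,|I|])$. Put $\Phi(u):=\int_0^{|I|}\omega u_*$, where $u_*$ is the increasing rearrangement of $u|_I$. This functional is Lipschitz on $L^1(I)$. For $u=p(t)$, the rank function
\[
\rho(x):=|\{x'\in I\mid u(x')<u(x)\}|+|\{x'\in I\mid x'<x,\ u(x')=u(x)\}|
\]
is measure preserving, and $u=u_*\circ\rho$ a.e.\ \cite{ry}. By the Hardy--Littlewood inequality, $\Phi(v)\ge\int_I\omega(\rho)v$ for all $v$, with equality at $v=u$. Thus $\frac d{dt}\Phi(p)=\int_I\omega(\rho)p_t$ for a.e.\ $t$.

On a component of $\{F>0\}\cap I$ the function $u$ is strictly increasing. Hence $\rho(x')-\rho(x)\ge x'-x$ for $x<x'$ in that component, and $d(\omega\circ\rho)\ge\omega'(\rho)\,dx$ there. On a component of $\{F<0\}\cap I$ we get $d(\omega\circ\rho)\le-\omega'(\rho)\,dx$ in the same way. Also $F_x=0$ a.e.\ on $\{F=0\}$. Integration by parts on each component yields
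\begin{equation}\label{rank}
\frac d{dt}\Phi(p)\le\kappa_2F(t,x_2)-\kappa_1F(t,x_1)-\int_I\omega'(\rho)|F|+\int_I|\omega(\rho)|\,(L|F|+1),
\end{equation}
where $\kappa_1,\kappa_2$ lie in the range of $\omega$.

\step2{An integral bound} Take $I=\Omega$ and $\omega(\rho)=e^{(L+1)\rho}$. Since $p\ge0$, we have $F(t,\ell)\le0\le F(t,0)$. So \eqref{rank} gives $\frac d{dt}\Phi(p)\le-\int_\Omega|F|+\ell e^{(L+1)\ell}$. As $\Phi(p(T))\ge0=\Phi(p(0))$, we obtain $\int_Q|F|\le T\ell e^{(L+1)\ell}$.

\step3{A monotonicity formula} Take $I=(x_0-r,x_0+r)$ and $\omega(\rho)=\rho-r$. Then $|\omega|\le r$, and $\Phi\ge0$ because $\omega$ is increasing with mean zero. The function $V(x):=\int_0^T|F(t,x)|\,dt$ is continuous. Put $W(r):=\int_IV$. Integrating \eqref{rank} in time gives
\[
0\le rW'-W+rLW+2r^2T,\qquad\mbox{that is,}\qquad\big(e^{Lr}W/r\big)'\ge-2Te^{Lr}.
\]
Integration over $0<r<\ell$ gives $2V(x_0)\le e^{L\ell}(W(\ell)/\ell+2T\ell)$. Since $W(\ell)=2\int_Q|F|$, Step~2 shows that $V\le C_*$. Testing the equation with $p$ gives the last estimate.
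\end{proof}

Let $\D$ be the set of $(p_0,p,\nu_+,\nu_-)$, where $p_0\in L^\infty(\Omega)$, $p\in L^\infty(Q)$, and $\nu_\pm$ are signed measures on $\bar Q$, such that
\begin{equation}\label{D}
0\le p_0\le T,\qquad0\le p\le T-t,\qquad(|\nu_+|+|\nu_-|)([0,T]\times I)\le C_*|I|\ \mbox{ for Borel }I\subset\bar\Omega.
\end{equation}
This set is convex and weak$^*$ compact. For $k\in L^1(\Omega;C[0,T])$, the integrals $\int k\,d\nu_\pm$ are well defined and weak$^*$ continuous on $\D$, by \eqref{D} and the density of $C(\bar Q)$. Define
\[
\Pi(R_0,R,k):=\sup\Big\{-\int_\Omega p_0R_0-\int_QpR-\sum_\pm\int k_\pm\,d\nu_\pm\Big\},
\]
where the supremum is taken over the elements of $\D$ with absolutely continuous $\nu_\pm$. The functional $\Pi$ is positively homogeneous and Lipschitz on $L^1\times L^1\times L^\infty$.

\begin{lem}[\bf exact penalty in the continuum]\label{L:dual}
Let $z\in\A_\infty$, let $\hat y$ solve ${\rm QVI}(z)$, and let $y$ solve \eqref{pde}. Then $\int_Qa(\hat y-y)\le\Pi(R_0,R,k)$ for every measurable $a\colon Q\to[0,1]$.
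\end{lem}

\begin{proof}
We use Holmgren's duality method. Put $w=\hat y-y$, $G_\pm=g_\pm(y,z)-k_\pm$, $\hat G_\pm=g_\pm(\hat y,z)$, $\Delta G=\hat G-G$, and $\Delta\lm=\hat\lm-\lm$. The functions $G_\pm,\hat G_\pm$ are bounded, and $\Delta G_\pm=\mp w_x-b_0w+k_\pm$ with $|b_0|\le L$.

For each sign put $\Lambda=\lm+\hat\lm$ and $\Sigma=-G-\hat G$. Complementarity gives $\Sigma\,\Delta\lm=\Lambda\,\Delta G$. For $\eta>0$ and $\tilde c=(\Lambda+\eta)/(\Sigma+\eta)$, it follows that
\[
\frac{(\Delta\lm-\tilde c\,\Delta G)^2}{\tilde c}=\frac{\eta^2(\Delta\lm-\Delta G)^2}{(\Lambda+\eta)(\Sigma+\eta)}\le\eta(\Lambda+\Sigma).
\]
The function $\tilde c\in L^2(Q)$ has a positive lower bound, and we approximate it in $L^2$ by smooth functions with the same lower bound. In this way we find, for any $\varepsilon>0$, positive $c_\pm\in C^\infty(\bar Q)$ with
\[
\sum_\pm\int_Q(\Delta\lm_\pm-c_\pm\Delta G_\pm)^2/c_\pm\le\varepsilon^2.
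\]
Let $c=c_++c_-$ and solve
\[
-p_t-(cp_x)_x+b_0(c_+-c_-)p_x=a,\qquad p(T)=0,\qquad p|_{\partial\Omega}=0.
\]
Put $\nu_\pm=\mp c_\pm p_x$. Lemma~\ref{L:flux}, with time reversed, shows that $(p(0),p,\nu_+,\nu_-)\in\D$. Test the equation for $p$ with $w$, and test $w_t+(\Delta\lm_+-\Delta\lm_-)_x=-R$ with $p$. The result is
\[
\int_Qaw=-\int_\Omega p(0)R_0-\int_QpR-\sum_\pm\int_Q\nu_\pm k_\pm+\sum_\pm\int_Q\pm p_x(\Delta\lm_\pm-c_\pm\Delta G_\pm).
\]
The last sum is at most $\varepsilon(\int_Qcp_x^2)^{1/2}\le C\varepsilon$. Let $\varepsilon\to0$.
\end{proof}

In particular, the state is unique and is Lipschitz from $W^{1,1}(\Omega)$ to $L^1(Q)$ on bounded subsets of $\A_\infty$. Hence $(\P)$ has a solution if $\A$ is nonempty, bounded in $W^{1,\infty}$, and compact in $W^{1,1}$.

Fix $\oz\in\A_\infty$, take $r=\|\oz'\|_\infty+1$ in the definition of $L$, and let $\oy$ be the state, with fluxes $\bar\lm_\pm$. By Lemma~\ref{L:ex}, $\bar q:=\bar\lm_+-\bar\lm_-$ and $\bar\lm_\pm=\bar q^\pm$ belong to $L^2(0,T;H^1(\Omega))$. Bars on $g_\pm,\mu,\mu_1,\mu_2$ denote evaluation along $(\oy,\oz)$. As in the piecewise approach to complementarity constraints \cite{lpr}, choose any measurable sets with
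\begin{equation}\label{A}
\{\bar\lm_\pm>0\}\subset A_\pm\subset\{\bar g_\pm=0\},
\end{equation}
and define the convex cones
\begin{align*}
\mathcal X_\pm&:=\{\chi\in C(\bar Q)\mid\chi=0\mbox{ a.e.\ on }A_\pm,\ \bar g_\pm+r\chi\le0\mbox{ a.e.\ for some }r>0\},\\
\mathcal Y_\pm&:=\{\psi\in L^2(0,T;H^1(\Omega))\mid\psi=0\mbox{ a.e.\ off }A_\pm,\ \bar\lm_\pm+r\psi\ge0\mbox{ a.e.\ for some }r>0\}.
\end{align*}
Finally, put $\mathsf m(u,x):=\mu(u-\oz(x),\oz'(x))$. Let $Q_{\rm reg}$ be the open, possibly empty, set of points $(t,x)\in Q$ such that $f$ is $C^1$ near $x$ and $\mathsf m$ is $C^1$ near $(\oy(t,x),x)$.

\begin{thm}[\bf normal conditions for $(\P)$ on an interval]\label{T:pde}
Assume {\rm(H3)}, and let $\oz\in\A_\infty$ be a local minimizer of $(\P)$ for the $W^{1,\infty}$ norm. For every choice of sets in \eqref{A} there is $(p_0,p,\nu_+,\nu_-)\in\D$ such that the following hold, where $\nu:=\nu_++\nu_-$.

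\noindent$\bullet$ {\sc adjoint equation}: for all $w\in C^1(\bar Q)$ vanishing on $[0,T]\times\partial\Omega$,
\begin{equation}\label{c1}
\int_\Omega p_0w(0)+\int_Q(pw_t-aw)=\sum_\pm\int(\pm w_x+\bar\mu_1w)\,d\nu_\pm.
\end{equation}
$\bullet$ {\sc control condition}: for all $v\in\A_\infty-\oz$,
\begin{equation}\label{c2}
\int_\Omega\big(\sigma(\oz-\zr)+p_0-Ta\big)v+\int(\bar\mu_2v'-\bar\mu_1v)\,d\nu\ge0.
\end{equation}
$\bullet$ {\sc complementarity and sign conditions}:
\begin{equation}\label{c3}
\int\chi\,d\nu_\pm\ge0\ \mbox{ for all }\chi\in\mathcal X_\pm,\qquad\mp\int_Qp\,\psi_x\ge0\ \mbox{ for all }\psi\in\mathcal Y_\pm.
\end{equation}
$\bullet$ {\sc ridge condition}: for all $\phi\in C^\infty_c(Q_{\rm reg})$,
\begin{equation}\label{c4}
\int_Q\big(a\phi\oy_x-p(\phi f'+\phi_t\oy_x+\phi_x\bar q_x)\big)=\int\big(\phi_x\bar\mu+\phi\,\mathsf m_x(\oy,x)\big)\,d\nu.
\end{equation}
\end{thm}

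\begin{proof}
\step1{Variations that preserve complementarity} Take $(w,v,\chi_\pm,\psi_\pm,\phi)$ as in the statement. These tuples form a convex set. For small $r>0$, let $\Theta_r(t,x):=(t,x+r\phi(t,x))$ and
\begin{gather*}
z_r:=\oz+rv,\qquad y_r:=\oy\circ\Theta_r+rw,\\
\lm_{\pm,r}:=(\bar\lm_\pm+r\psi_\pm)\circ\Theta_r,\qquad G_{\pm,r}:=(1+r\phi_x)\,(\bar g_\pm+r\chi_\pm)\circ\Theta_r.
\end{gather*}
Then $(G_{\pm,r},\lm_{\pm,r})\in\Gamma$ a.e. So $(y_r,\lm_{\pm,r})$ solves \eqref{pde} for the control $z_r$, with $R_0=r(w(0)-v)$ and, writing $\psi=\psi_+-\psi_-$,
\begin{align*}
R&=f\circ\Theta_r-f+r\big(w_t+\phi_t\,\oy_x\circ\Theta_r+\phi_x\,\bar q_x\circ\Theta_r+(1+r\phi_x)\,\psi_x\circ\Theta_r\big),\\
k_\pm&=\mp rw_x+(1+r\phi_x)\,(\bar\mu-r\chi_\pm)\circ\Theta_r-\mu(y_r-z_r,z_r').
\end{align*}
The terms with $\oy_x$ have cancelled in $k_\pm$. Add and subtract $\mathsf m(\oy\circ\Theta_r,x)$ there, and note that $\bar\mu\circ\Theta_r=\mathsf m(\oy\circ\Theta_r,x+r\phi)$. We find that $(R_0,R,k)/r$ converges in $L^1\times L^1\times L^\infty$ to
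\begin{gather*}
R_0'=w(0)-v,\qquad R'=w_t+\psi_x+\phi f'+\phi_t\oy_x+\phi_x\bar q_x,\\
k'_\pm=\mp w_x-\bar\mu_1(w-v)-\bar\mu_2v'-\chi_\pm+\phi_x\bar\mu+\phi\,\mathsf m_x(\oy,x).
\end{gather*}
Observe that $k'_\pm\in L^1(\Omega;C[0,T])$.

\step2{A common multiplier} Local optimality and Lemma~\ref{L:dual} give
\[
0\le J(y_r,z_r)-J(\oy,\oz)+\Pi(R_0,R,k).
\]
Dividing by $r$ and letting $r\downarrow0$, we get $\max_\D\mathcal L\ge0$ for each variation, where
\[
\mathcal L:=\int_Qa(w+\phi\oy_x)+\int_\Omega\big(\sigma(\oz-\zr)-Ta\big)v-\int_\Omega p_0R_0'-\int_QpR'-\sum_\pm\int k'_\pm\,d\nu_\pm.
\]
The function $\mathcal L$ is linear in the variation, and it is affine and continuous on the compact convex set $\D$. By Fan's minimax theorem \cite{fan}, the infimum over the variations commutes with the maximum over $\D$. Hence one element of $\D$ makes $\mathcal L\ge0$ for all variations. Varying one component at a time gives \eqref{c1}--\eqref{c4}.
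\end{proof}

Condition \eqref{c3} contains the usual complementarity relations. The measure $\nu_\pm$ vanishes on every relatively open set on which ${\rm ess\,sup}\,\bar g_\pm<0$. The choice $\psi=\varphi\bar\lm_\pm$ with $\varphi\in C^1(\bar Q)$ shows that, for a.e.\ $t$, the adjoint $p(t,\cdot)$ is constant on each interval where $\bar q(t,\cdot)\ne0$. Condition \eqref{c4} couples neighboring intervals. Formally, at a stationary ridge where $\mu=\alpha$, it says that the density of $\nu_--\nu_+$ equals $\bar q_x[p]/(2\alpha)$, with $[p]$ the jump of $p$.

\section{Sharpness of the Assumptions}\label{S:ex}

The first two examples use the bound \eqref{M} and forward differences with zero exterior values. In both we take $h=\epsilon=1$ and write $u=y-z$.

\begin{exa}[\bf Theorem~\ref{T:semi} fails for $\theta=1$]
Place the nodes $1,2,3$ at $(0,1),(1,0),(1,1)$. Let $\alpha=2$, $T=1/8$, $f=(0,0,1)$, $a=(1,0,0)$, and
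\[
\A=\{(r-2,\ r-2+\delta,\ r+1)\mid r^2\le\delta\le1/16\}.
\]
Then $\theta=1$. Take $\oz=(-2,-2,1)$, $\bar u=(0,t,0)$, and $\zr=\oz-\mathbf1$, where $\mathbf1=(1,1,1)$. Near this pair only the arcs $(3,1)$ and $(3,2)$ can be active. So $u_1,u_2\ge0$ for nearby feasible pairs, and
\[
g_{(3,1)}=u_3,\qquad g_{(3,2)}=u_3-\delta u_2.
\]
In particular, $(\oy,\oz)$ is feasible. For a nearby feasible pair we have $u_3\le0$, and $\dot u_3=1$ wherever $u_3<0$. Hence $u_3\equiv0$. If $\delta>0$, then $\dot u_2=0$ wherever $u_2>0$, so $u_2\equiv0$, which is not close to $\bar u_2$. All nearby feasible pairs therefore have $z=\oz$ and $u_1\ge0$, and $(\oy,\oz)$ is a local minimizer.

Near the reference pair, both active constraints are invariant under adding the same multiple of $\mathbf1$ to $y$ and $z$. Their subgradients thus satisfy $\la\xi+\zeta,\mathbf1\ra=0$. Also $N_\A(\oz)\perp\mathbf1$. Taking the scalar product of \eqref{b2} with $\mathbf1$ and using \eqref{b1} at $s=0$ would give $3\sigma=0$, which is false.
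\end{exa}

\begin{exa}[\bf no feasible process for $\theta>1$]
Let $N=1$, $f=1$, and $\A=\{-\alpha-\theta\}$. For small $t$ the upper bound on $y$ is inactive, so $\dot u\ge1$. For $0\le u\le1$ the lower bound reads $(\theta-1)u\le0$. Hence \eqref{semi} has no solution. A restriction such as \eqref{mesh} is therefore also needed in the existence statements \cite[Theorems~1 and~2]{aamnr}.
\end{exa}

For $d=2$, the counterpart of Theorem~\ref{T:pde} has four constraints $\mp\partial_iy\le\sM$, four measures $\nu_{i,\pm}$, and the derivatives $\partial_i$ in \eqref{c1} and \eqref{c3}. It can fail even when $\sM\equiv\alpha$ and the support and the source are smooth.

\begin{exa}[\bf Theorem~\ref{T:pde} does not extend to $d=2$]\label{E:2d}
Choose $b\in C^\infty_c(\R)$ with $|b'|\le1$ and $\{b'=1\}=[0,1]$. Choose $\kappa\in C^\infty_c(\R;[0,1])$ equal to one near ${\rm supp}\,b$, with $|\kappa'|\max|b|\le1$. Put
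\[
\oz=-\alpha\big(b(x_1)\kappa(x_2)+\kappa(x_1)b(x_2)\big),\qquad\A=\{\oz\},\qquad Z=(0,1)^2,\qquad\Omega_0=Z\cap\{x_2<1/2\}.
\]
Take $0\le v\in C^\infty_c(\R^2)$ equal to one near ${\rm supp}\,\oz$, with $T|\nabla v|\le\alpha$, and let $\Omega$ be a disc containing its support. Set
\[
\gamma(x)=x_1-1/x_2,\qquad Z_1=Z,\qquad Z_2=\{x\in Z\mid{\rm dist}(\gamma(x),\mathbb Z)<1/4\}.
\]
Let $\lm_i\ge0$ be smooth and positive exactly on $Z_i$, with $|\partial_i\lm_i|\le1/2$. Then $\oy=\oz+tv$ solves the QVI for $f=v+\partial_1\lm_1+\partial_2\lm_2\ge0$, with fluxes $\bar\lm_{i,+}=\lm_i$ and $\bar\lm_{i,-}=0$. Since the bound is constant, the state is unique, and so $(\oy,\oz)$ is optimal. Choose $A_{i,\pm}=\{\bar\lm_{i,\pm}>0\}$.

Suppose that a bounded $p$ and finite measures satisfy the counterparts of \eqref{c1} and \eqref{c3}. Then $\partial_ip=0$ on $Z_i$. Every horizontal section of $Z$ meets $Z_2$, so $p(t,\cdot)$ is constant on $Z$. Near $\bar Z$, the measures $\nu_{i,-}$ vanish and $\nu_{i,+}$ is carried by $\{0\le x_i\le1\}$.

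Let $\Xi$ be smooth and nondecreasing, with $\Xi(s+1)=\Xi(s)+1$ and $\Xi'=0$ on $\mathbb Z+[-1/4,1/4]$. Put $W_n=\Xi(\max\{\gamma,-n\})-e_n$, where the constant $e_n$ makes $\int_ZW_n=0$. This function extends smoothly to a neighborhood of $\bar Z$. It satisfies $|\partial_1W_n|\le\max\Xi'$ and $\partial_2W_n\ge0$, with $\partial_2W_n=0$ on $Z_2$.

Fix $0\le\vartheta\in C^\infty_c(0,T)$ with integral one. Test the adjoint equation with $\vartheta(t)W_n(x)\varrho(x_1)\varrho(x_2)$, where the cutoff $0\le\varrho\le1$ equals one near $[0,1]$. The terms with $\varrho'$ vanish on the supports of the measures. By \eqref{c3} with $\chi=-\vartheta\,\partial_2W_n\,\varrho(x_1)\varrho(x_2)$, the term with $\nu_{2,+}$ is nonpositive. As the support of $\varrho$ shrinks to $[0,1]$, the term with $p$ tends to zero, and we get
\[
-\int_{\Omega_0}W_n\le\max\vartheta\cdot\max\Xi'\cdot|\nu_{1,+}|(\bar Q).
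\]
The left-hand side equals $\int_Z(\frac12-a)\,\Xi(\max\{\gamma,-n\})$. It tends to $+\infty$ because $1/x_2$ is not integrable, and this is a contradiction.
\end{exa}

\section{Concluding Remarks}\label{S:end}

For two-point differences satisfying the sharp condition \eqref{mesh}, Theorem~\ref{T:disc} gives optimality conditions for $(\P^M_N)$ without the linear independence assumption, the smoothing, or the abnormal multiplier of \cite[Theorem~6]{aamnr}. Theorem~\ref{T:semi} answers the question raised in \cite{aamnr} for $(\P_N)$ in the same setting.

For $(\P)$ our answer is partial: Theorem~\ref{T:pde} requires one space dimension, a smoothed bound, and a Lipschitz minimizer. Example~\ref{E:2d} rules out the same statement in the plane, but it does not rule out a weaker system, such as one without sign conditions or for a specially chosen flux. We have also not treated wider difference stencils, the Euclidean slope norm for $d\ge2$, or the discontinuous bound obtained for $\epsilon=0$.

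\end{document}
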